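# Exact Limits of Signal Recovery with Nonlinear Observations and Generative Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, including the leading constant, how accurately a structured signal can be recovered from nonlinear functions of Gaussian measurements. The answer combines a denoising profile, which depends only on the signal model, with an information curve $I_f$, which depends only on the nonlinearity $f$. We first prove a variational formula for the mutual information. It covers single and multiple index models, and priors with no product or random-weight structure. For single index models, we deduce the asymptotic minimax error over an arbitrary compact signal set, and show that one decoder attains it without knowing $f$. For $L$-Lipschitz generative models with inputs in a $k$-dimensional ball of radius $r$, the worst-case number of measurements needed for angular error $\epsilon$ under representation error $\rho$ is $(1+o(1))\,k\log(Lr)/(I_f(\epsilon^2)-I_f(\rho^2))$. The results are information-theoretic, and the decoder is not computationally efficient.

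## 1 Introduction

In the single index model (SIM), a unit vector $x^*\in\mathbb R^n$ is observed through
$$y_i=f(\langle a_i,x^*\rangle),\qquad i=1,\dots,m,$$
where the $a_i$ are standard Gaussian and the link $f$ is unknown and may be random. Plan and Vershynin [2] showed that constrained least squares still estimates the direction of $x^*$, in effect treating the nonlinearity as noise. Liu and Scarlett [1] extended this to the range of an $L$-Lipschitz generative model $G:B_2^k(r)\to\mathbb R^n$, where $O(\frac{k}{\epsilon^2}\log\frac{Lr}{\epsilon})$ measurements give error $\epsilon$. They left three directions open: representation error, sharp constants, and lower bounds.

One question underlies all three. For a given $G$ and $f$, what is the best possible accuracy, and can it be reached without knowing $f$? The Lasso bound cannot decide this, since it sees $f$ through two numbers and $G$ through a covering number. We answer the question for non-uniform recovery at fixed accuracy.

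### 1.1 Related Work

**Generative models and nonlinear observations:** For linear measurements, the $k\log L$ scaling is due to Bora *et al.* [3], with matching lower bounds in [4,5]. Later works treat 1-bit measurements [6], uniform recovery [7,8], instance optimality for sparse signals [9], and general priors in the linear model [10]. These results hold up to constant or logarithmic factors. Exact constants are known for the Lasso with a convex regularizer [11].

**Exact information formulas:** For i.i.d. signal entries, the mutual information was determined in [12] for the linear model and in [13] for known nonlinear links. A range of sublinear sparsities is covered in [14]. The function $I_f$ appears in both [13] and [14]. Generative networks with random weights are studied in [15,16]. For multiple index models, [17] treats product priors under an additional regularity hypothesis. None of these results applies to a general fixed generator, and they assume a known link.

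**Techniques:** We follow the Hamilton–Jacobi approach of Mourrat [18], and evaluate the effect of one measurement by a conditional central limit argument, as in [12]. The closest uniqueness result is the convex selection principle of Chen, Mourrat and Xia [19]. It assumes joint convexity and a differentiable initial condition. Here the first is not available in advance and the second can fail, so Lemma 6 dispenses with both. Our decoder builds a list and then verifies its entries, an idea familiar from coding theory [25]. Its verification statistic is related to distance covariance [26].

### 1.2 Contributions

- In Section 3, we express the mutual information of a single or multiple index model through that of Gaussian denoising under the same prior.
- In Section 4, we obtain the Bayes and minimax errors of the SIM, and show that an unknown link costs nothing to leading order. In Section 4.1, we derive the sharp sample complexity for Lipschitz generative models with representation error.
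- In Section 5, we show that the noisy linear model behind the generalized Lasso is least favorable for every signal set.

### 1.3 Notation

Logarithms are natural. We write $D$, $I$, $H$ and $h_2$ for relative entropy, mutual information, entropy and binary entropy. Matrix norms and inner products are Frobenius. The cone of positive semidefinite $p\times p$ matrices is $\mathbb S_+$, and we set $\mathcal E=\{E:0\preceq E\preceq I_p\}$ and $\mathcal C=[0,\infty)\times\mathbb S_+$. For a unit vector $x$ and $v\ne0$, $\sin(x,v)$ is the distance from $x$ to the line spanned by $v$.

## 2 Problem Setup

### 2.1 Setup and Main Assumptions

- A scale parameter $N$ tends to infinity, and $m=\lfloor tN\rfloor$ for fixed $t$. The dimension $n$ may depend on $N$ arbitrarily. The number of indices $p$ and the link $f$ are fixed.
- The signal $X\in\mathbb R^{n\times p}$ satisfies $X^TX=I_p$ and has prior $\pi_N$. The SIM is the case $p=1$.
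- The observations are $y_i=f(X^Ta_i)\in\mathbb R$, with $a_i\sim\mathcal N(0,I_n)$ i.i.d. Any randomness in $f$ is drawn independently for each $i$.
- With $Z\sim\mathcal N(0,I_p)$, our only assumption on the link is $0<I(Z;f(Z))<\infty$.
- For $E\in\mathcal E$, let $U\sim\mathcal N(0,I_p-E)$ and $V\sim\mathcal N(0,E)$ be independent. The *information curve* is
$$I_f(E)=I\big(V;f(U+V)\mid U\big).$$

For $S\in\mathbb S_+$, we also consider the denoising observation $Y_S=\sqrt N\,XS^{1/2}+\Xi$, where $\Xi$ has i.i.d. standard Gaussian entries. Let $\mathcal O_{t,S}$ consist of $Y_S$ and $(a_i,y_i)_{i\le\lfloor tN\rfloor}$. Write $P_x$ for its law given $X=x$, and $P_\pi$ for its marginal law. Define
$$F_{N,x}(t,S)=\tfrac1N D(P_x\|P_\pi),\qquad F_N(t,S)=\mathbb E F_{N,X}(t,S)=\tfrac1N I(X;\mathcal O_{t,S}).$$
With $M=\mathbb E[X\mid\mathcal O_{t,S}]$, the error matrix is $E_N(t,S)=\mathbb E(X-M)^T(X-M)$.

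**Definition 1.** The priors $\pi_N$ are *regular*, with *denoising profile* $\psi$, if $F_{N,X}(0,S)$ converges in probability to a constant $\psi(S)$ for each $S\in\mathbb S_+$. We then set
$$R(E)=\sup_{S\succeq0}\big\{\psi(S)-\tfrac12\langle S,E\rangle\big\}\in[0,\infty].$$

Regularity concerns denoising alone. It excludes mixtures of components with different profiles. Our minimax results need no such assumption.

### 2.2 Examples of Measurement Models and Priors

Any link with finitely many outputs has finite information. So does any square-integrable function followed by Gaussian noise, including noisy phase retrieval. The case $p=2$ covers complex measurements.

For $f(z)=z+\mathcal N(0,\sigma^2)$, we have $I_f(d)=\frac12\log(1+d/\sigma^2)$. For $f=\mathrm{sign}$, with $\Phi$ the Gaussian distribution function,
$$I_f(d)=\mathbb E\,h_2\big(\Phi(Z\sqrt{(1-d)/d})\big)\sim c_1\sqrt d\quad(d\to0),\qquad c_1=\tfrac1{\sqrt{2\pi}}\int h_2(\Phi(u))\,du\approx0.72 .$$

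Two families of priors are regular whenever $F_N(0,\cdot)$ converges, which always happens along a subsequence.

- If $\pi_N$ is the invariant measure on an orbit of a compact group of orthogonal maps, then $F_{N,x}(0,S)$ is constant on the orbit.
- Let $p=1$ and $X=G(z)$, with $z$ uniform on $B_2^k(r)$ and $G$ any $L$-Lipschitz map into the sphere. By (6) below, $F_{N,x}(0,s)$ is $s$-Lipschitz in $x$. The Poincaré inequality on the ball then gives concentration if $Lr=o(\sqrt k)$.

## 3 Main Result

**Theorem 1.** *For regular priors and every $(t,S)\in\mathcal C$,*
$$\lim_{N\to\infty}F_N(t,S)=\Lambda(t,S):=\min_{E\in\mathcal E}\big\{R(E)+\tfrac12\langle S,E\rangle+t\,I_f(E)\big\}.\tag{1}$$
*If $S\succ0$ and the minimizer is unique, then $E_N(t,S)$ converges to it.*

The case $S=0$ gives the information carried by the nonlinear measurements alone. The prior enters only through $R$, and the link only through $I_f$. The minimum is attained and finite, since $R$ is lower semicontinuous, $R(I_p)=0$, and $I_f$ is continuous.

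### 3.1 Proof of Theorem 1

We first state the auxiliary results, deferring their proofs to Appendix A. A *smooth channel* is a link $W(y|z)$ with finitely many outputs whose probabilities are bounded away from zero and have bounded derivatives of all orders in $z$.

**Lemma 1.** *(a) For a smooth channel $W$, the function $I_W$ is $C^1$ on $\mathcal E$, nondecreasing, and concave along positive semidefinite directions.*

*(b) Let $Q$ be a quantizer with $b$ levels and let $\eta\in(0,\frac12]$. There is a smooth channel $W$ whose output can be coupled with $Q(f(Z))$, given $Z$, so that the two differ with overall probability at most $\eta$. For any such $W$, replacing $f$ by $W$ changes $I_f$ by at most $e$ and $F_N(t,S)$ by at most $te$, where*
$$e=I(Z;f(Z))-I(Z;Q(f(Z)))+h_2(\eta)+\eta\log b .$$

*(c) $I_f$ is continuous and nondecreasing. For $p=1$ it is concave and strictly increasing.*

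The next lemma is the gradient and Hessian formula for Gaussian channels [21], applied conditionally on the measurements.

**Lemma 2** ([21])**.** *Let $C$ be the posterior covariance of $\mathrm{vec}(X)$ given $\mathcal O_{t,S}$. For any link, $S\succ0$ and symmetric $\Delta$,*
$$\nabla_SF_N=\tfrac12E_N,\qquad \partial_\Delta^2F_N=-\tfrac N2\,\mathbb E\big\|C^{1/2}(\Delta\otimes I_n)C^{1/2}\big\|^2 .$$
*In particular, $F_N$ is concave in $S$.*

In Lemmas 3–6, the link is a smooth channel $W$. We interpolate $F_{N,x}$ linearly between integer values of $tN$, which changes it by $O(1/N)$.

For $\Delta\succeq0$, add to $\mathcal O_{t,S}$ the process $s\mapsto s\sqrt N X\Delta^{1/2}+B_s$, where $B$ is a standard Brownian motion. By sufficiency, observing it up to time $s$ is equivalent to observing $\mathcal O_{t,S+s\Delta}$. Let $M_s$ be the resulting posterior mean.

**Lemma 3.** *The functions $F_{N,x}$ vanish at the origin and have a Lipschitz constant depending only on $W$ and $p$. Given $X=x$,*
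$$\tfrac12\int_0^\delta\|(x-M_s)\Delta^{1/2}\|^2ds=F_{N,x}(t,S+\delta\Delta)-F_{N,x}(t,S)+O_{L^2}(N^{-1/2}),\tag{2}$$
*uniformly over $x$, the prior, and bounded $t,S,\delta,\Delta$.*

Call the priors *pure*, with limit $F$, if $F_{N,X}(t,S)$ converges in probability to a constant $F(t,S)$ for every $(t,S)\in\mathcal C$.

**Lemma 4.** *Let $\pi_N$ be any priors, and let $\limsup\pi_N(\mathcal B_N)>0$. Along a subsequence, there are sets $\mathcal B_N'\subseteq\mathcal B_N$ and a function $F$ such that $F_{N,x}\to F$ uniformly over $x\in\mathcal B'_N$, and the priors $\pi_N(\cdot\mid\mathcal B_N')$ are pure with limit $F$.*

A function $g$ has *diminishing returns* for a cone if $g(z+v+w)-g(z+v)\le g(z+w)-g(z)$ for all $z$ in its domain and all $v,w$ in the cone.

**Lemma 5.** *The limit $F$ of pure priors is Lipschitz, is concave in $S$, and has diminishing returns for $\mathcal C$. At every interior point of differentiability, $2\nabla_SF\in\mathcal E$ and*
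$$\partial_tF=I_W(2\nabla_SF).\tag{3}$$

Equation (3) alone does not determine $F$, because it says nothing about phase transitions. The other properties remove this ambiguity.

**Lemma 6.** *Any function $F$ with the properties in Lemma 5 equals the function $\Lambda$ formed from $I_W$ and $\psi=F(0,\cdot)$.*

*Proof of Theorem 1.* First let the link be a smooth channel. We claim that the priors are pure with limit $\Lambda$.

Otherwise, for some $(t,S)$ and $\eta>0$, the set on which $|F_{N,x}(t,S)-\Lambda(t,S)|>\eta$ has non-vanishing mass. By regularity and the Lipschitz bound, we can remove a set of vanishing mass so that $F_{N,x}(0,\cdot)\to\psi$ uniformly over the remaining $x$. Lemma 4 then gives pure priors whose limit satisfies $F(0,\cdot)=\psi$ and $|F(t,S)-\Lambda(t,S)|\ge\eta$. This contradicts Lemmas 5 and 6, proving the claim. Bounded convergence gives (1).

For a general link, the quantity $e$ in Lemma 1(b) can be made arbitrarily small, since mutual information is the supremum over finite quantizations. Both sides of (1) change by at most $te$, so (1) follows.

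If the minimizer $E^*$ is unique, then $\Lambda(t,\cdot)$ is differentiable at $S$ with gradient $E^*/2$. Gradients of convergent concave functions converge at such points, and Lemma 2 completes the proof. ∎

## 4 Recovery with an Unknown Nonlinearity

From now on $p=1$. An unknown link absorbs the sign of the signal, so we measure error by $\sin(x^*,\hat x)$. As in [1], the decoder sees an adversarially corrupted vector $\tilde y$ with $\|\tilde y-y\|\le\tau_N\sqrt m$. We assume $\tau_N\to0$.

We consider two kinds of *signal class*.

- **Bayesian:** a regular sequence of priors. It has one profile, and errors are averaged over the prior.
- **Minimax:** any sequence of nonempty compact sets $\mathcal K_N$ of unit vectors. Its profiles are those of all priors on $\mathcal K_N$ that are regular along some subsequence. Errors are taken in the worst case over $x^*\in\mathcal K_N$, fixed before the measurements are drawn.

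For a profile $\psi$, let $d_\psi(t)$ be the smallest minimizer of $R(d)+tI_f(d)$ on $[0,1]$. Define
$$d^*(t)=\sup_\psi d_\psi(t),$$
where the supremum is over the profiles of the class. Since $I_f$ is strictly increasing, $d^*$ is nonincreasing. It therefore equals its left limit $d^*(t-)$ for all but countably many $t$.

**Theorem 2.** *Fix a signal class and $t>0$.*

*(i) There is a randomized decoder, not depending on $f$, such that for every link and every $\eta>0$,*
$$\mathbb P\big(\sin^2(x^*,\hat x)>d^*(t-)+\eta\big)\to0 .$$

*(ii) Every decoder, even one that knows $f$ and sees $y$ uncorrupted, satisfies $\limsup\mathbb E\sin^2(x^*,\hat x)\ge d^*(t)$. In the Bayesian case this holds with $\liminf$.*

Thus $d^*(t)$ is the exact asymptotic squared error at every continuity point, whether or not $f$ is known. The proof is given in Appendix B.

### 4.1 Application to Lipschitz Generative Models

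For an $L$-Lipschitz $G:B_2^k(r)\to\mathbb R^n$, let $\mathcal K(G,\rho)$ be the set of unit vectors $x$ such that $\sin(x,G(z))\le\rho$ for some $z$ with $\|G(z)\|\ge1$. The parameter $\rho$ is the representation error. The assumption in [1] that $\mu x^*\in\mathrm{Range}(G)$, where $\mu=\mathbb E[Zf(Z)]\neq0$, is covered by $\rho=0$ after dividing $G$ by $|\mu|$.

**Theorem 3.** *Fix $0\le\rho<\epsilon<1$. Let $Lr\to\infty$, with $k\ge1$ arbitrary, and let $m=\lfloor t\,k\log(Lr)\rfloor$. Set*
$$t^*=\frac1{I_f(\epsilon^2)-I_f(\rho^2)}.\tag{4}$$

*(i) If $t>t^*$, then for every sequence of $L$-Lipschitz models, the decoder of Theorem 2 satisfies $\sin(x^*,\hat x)\le\epsilon$ with probability tending to one, for every $x^*\in\mathcal K(G,\rho)$.*

*(ii) If $t<t^*$ and $n/(k\log(Lr))\to\infty$, then there are $L$-Lipschitz models for which every decoder satisfies*
$$\liminf\ \sup_{x^*\in\mathcal K(G,\rho)}\mathbb E\sin^2(x^*,\hat x)>\epsilon^2 .$$

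For the noisy linear model, the threshold is $2k\log(Lr)/\log\frac{\sigma^2+\epsilon^2}{\sigma^2+\rho^2}$ measurements. For 1-bit measurements with $\rho=0$ and small $\epsilon$, it is about $1.39\,k\log(Lr)/\epsilon$.

*Proof.* Take $N=k\log(Lr)$.

(i) Each signal is within distance $\rho$ of a point $cG(z)/\|G(z)\|$ with $|c|\le1$. Normalization is 1-Lipschitz outside the unit ball, so these points have a $2\delta$-cover of size at most $(1+2Lr/\delta)^k(1+2/\delta)=e^{(1+o(1))N}$. Let $J$ be the cover point nearest to $X$. For any prior,
$$I(X;Y_s)\le H(J)+I(X;Y_s\mid J)\le(1+o(1))N+\tfrac12Ns(\rho+2\delta)^2 .$$
Letting $\delta\to0$, every profile satisfies $\psi(s)\le1+s\rho^2/2$, that is, $R(\rho^2)\le1$.

Take $t_0\in(t^*,t)$. Comparing the minimizer with $\rho^2$ and using $R\ge0$ gives
$$I_f(d_\psi(t_0))\le I_f(\rho^2)+1/t_0<I_f(\epsilon^2).$$
Hence $d^*(t-)\le d^*(t_0)<\epsilon^2$, and Theorem 2(i) applies.

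(ii) As in [4,5], we place a code in the range of $G$. Choose $d\in(\epsilon^2,1)$ with $t(I_f(d)-I_f(\rho^2))<1$. Put $\alpha=d-\rho^2$ and $n_1=\lfloor(n-1)/2\rfloor$.

Take a binary linear code of length $n_1$ and dimension $\lfloor k\log_2(Lr/2)\rfloor$, viewed inside $\{\pm n_1^{-1/2}\}^{n_1}$, whose distinct words have inner products $o(1)$. A random linear code has this property by Hoeffding's inequality, since $n_1/N\to\infty$. Let $v$ be a uniform codeword, let $w$ be an independent uniform unit vector in $\mathbb R^{n_1}$, and set
$$X=(\sqrt{1-d},\ \sqrt\alpha\,v,\ \rho w),$$
padded with a zero if necessary.

The ball $B_2^k(r)$ contains at least $(Lr/2)^k$ points separated by $2/L$. Map them onto the unit vectors proportional to $(\sqrt{1-d},\sqrt\alpha v,0)$. This map is $L$-Lipschitz, and Kirszbraun's theorem extends it to a model $G$ with $X\in\mathcal K(G,\rho)$.

The prior is the invariant measure on an orbit, and its denoising information is the sum of the contributions of $v$ and $w$.

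- The contribution of $v$ is at most $N\min\{s\alpha/2,1\}$. If $s>2/\alpha$, the true codeword has correlation $\sqrt{Ns\alpha}+O_P(1)$ with the observation, while all others have correlation at most $(1+o_P(1))\sqrt{2N}$. Fano's inequality then gives a contribution of $(1-o(1))N$. By concavity, the upper bound is asymptotically exact for all $s$.
- The contribution of $w$ is $Ns\rho^2/2$ minus the relative entropy of its observation from pure noise. The latter is at most $\log\mathbb Ee^{Ns\rho^2\langle w,w'\rangle}\le(Ns\rho^2)^2/(2n_1)=o(N)$, where $w'$ is an independent copy.

The priors are therefore regular, with $\psi(s)=\min\{s\alpha/2,1\}+s\rho^2/2$. Thus $R(e)$ is infinite for $e<\rho^2$, equals $(d-e)/\alpha$ on $[\rho^2,d]$, and vanishes beyond $d$. On $[\rho^2,d]$, the function $R+tI_f$ is concave and is strictly smaller at $d$ than at $\rho^2$. Its unique minimizer on $[0,1]$ is $d>\epsilon^2$, and Theorem 2(ii) applies. ∎

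## 5 Variations and Extensions

### 5.1 The Least Favorable Nonlinearity

Suppose that $f(Z)$ has finite variance and $\mu=\mathbb E[Zf(Z)]\ne0$. Put $\sigma^2=\mathrm{Var}f(Z)-\mu^2$. Treating the nonlinearity as noise corresponds to the link $f_{\rm lin}(z)=\mu z+\mathcal N(0,\sigma^2)$.

**Corollary 1.** *For every signal class and every $t$, the error $d^*(t)$ under $f$ is at most that under $f_{\rm lin}$.*

*Proof.* We use the standard worst-case noise argument (see, e.g., [27]). For $d'<d$, write $Z=U+V_1+V_2$ with independent Gaussian terms of variances $1-d$, $d-d'$ and $d'$. The squared correlation of $V_1$ with $f(Z)-\mu U$ is $\mu^2(d-d')/(\sigma^2+\mu^2d)$. The chain rule and the Gaussian maximum entropy bound give
$$I_f(d)-I_f(d')=I(V_1;f(Z)\mid U)\ge\tfrac12\log\frac{\sigma^2+\mu^2d}{\sigma^2+\mu^2d'} .$$
So $I_f-I_{f_{\rm lin}}$ is nondecreasing. Adding a nondecreasing function to an objective cannot increase its smallest minimizer. ∎

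### 5.2 Neural Networks and Noiseless Links

A network of depth $h$ and width $w$, with weights bounded by $W_{\max}$ and 1-Lipschitz activations, has $L\le(wW_{\max})^h$ [3]. Theorem 3(i) applies with this value of $L$.

If $I(Z;f(Z))=\infty$, as for noiseless linear or Tobit measurements, our upper bounds apply to every informative quantization of $f$. We do not prove a matching lower bound for such links.

## 6 Conclusion

The fundamental limit of recovery from nonlinear Gaussian measurements is determined by the denoising profiles of the signal model and the information curve of the link. For Lipschitz generative models, (4) gives a sharp constant, a matching lower bound, and the exact cost of representation error.

These results concern the optimal decoder rather than the Lasso. They hold at fixed accuracy, for non-uniform recovery, and under vanishing adversarial noise. They do not give an efficient decoder, or exact constants for uniform recovery or a fixed corruption level.

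## Appendix A: Proofs of the Auxiliary Results for Theorem 1

### A.1 Proof of Lemma 1 (Approximating the Link)

(a) Let $W_E(y|u)=\mathbb EW(y|u+V)$, so that
$$I_W(E)=\mathbb EH(W_E(\cdot|U))-\mathbb EH(W(\cdot|Z)).\tag{5}$$
Differentiate in the covariances of $V$ and $U$ using the heat equation. The terms containing second derivatives of $W_E$ cancel, leaving
$$\nabla I_W(E)=\tfrac12\,\mathbb E\sum_y\frac{\nabla W_E(y|U)\,\nabla W_E(y|U)^T}{W_E(y|U)} .$$
This is continuous and positive semidefinite on $\mathcal E$. For $\Delta\succeq0$, $W_{E+\Delta}$ is a Gaussian average of $W_E$, and $(v,w)\mapsto vv^T/w$ is jointly convex. Jensen's inequality gives $\nabla I_W(E+\Delta)\preceq\nabla I_W(E)$, which implies the concavity claim.

(b) To obtain $W$, mollify the transition probabilities of $Q\circ f$ and mix them with a small multiple of the uniform distribution. This approximates them in Gaussian $L^1$.

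Quantization reduces $NF_N$ by $I(X;y\mid(a_i),Q(y),Y_S)$. Bound this by using, as reference measure, the product of the conditional laws of $f(Z)$ given $Q(f(Z))=Q(y_i)$. Each $X^Ta_i$ is standard Gaussian, so the bound is
$$m\,I\big(Z;f(Z)\mid Q(f(Z))\big)=m\big[I(Z;f(Z))-I(Z;Q(f(Z)))\big].$$
By Fano's inequality, each of the two coupled outputs has conditional entropy at most $h_2(\eta)+\eta\log b$ given the other. Exchanging them changes any conditional mutual information by at most this amount per measurement. Both arguments also apply to $I_f$, with one measurement and conditioning on $U$.

(c) By (b), $I_f$ is a uniform limit of functions $I_W$, which gives continuity, monotonicity and concavity. If $p=1$ and $I_f$ is not strictly increasing, concavity forces $I_f(d)=I_f(1)$ for some $d<1$. The chain rule then makes $U$ independent of $f(Z)$. But $U$ is $(1-d)Z$ plus independent Gaussian noise. Taking characteristic functions shows that $Z$ is independent of $f(Z)$, a contradiction. ∎

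### A.2 Proof of Lemma 3 (Pathwise Error Identity)

Let $W\ge c>0$. Given $X=x$, the information density $\imath=\log(dP_x/dP_\pi)$ equals
$$-\log\int\prod_i\frac{W(y_i|x'^Ta_i)}{W(y_i|x^Ta_i)}\exp\Big(\sqrt N\langle\Xi,(x'-x)S^{1/2}\rangle-\tfrac N2\|(x'-x)S^{1/2}\|^2\Big)d\pi_N(x').\tag{6}$$
Adding or resampling one measurement changes $\imath$ by at most $2\log(1/c)$. Moreover, $\imath$ is $2\sqrt{N\,\mathrm{tr}S}$-Lipschitz in $\Xi$. The Efron–Stein and Gaussian Poincaré inequalities give $\mathrm{Var}(\imath\mid X=x)=O(N)$.

Along the Brownian observation, Itô's formula gives the pointwise information–estimation identity (cf. [20])
$$d\imath_s=\tfrac N2\|(x-M_s)\Delta^{1/2}\|^2ds+\sqrt N\langle(x-M_s)\Delta^{1/2},dB_s\rangle .$$
Since $\|(x-M_s)\Delta^{1/2}\|^2\le4\,\mathrm{tr}\Delta$, the stochastic integral has variance $O(N)$. Together with the variance bound at both endpoints, this proves (2).

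Taking expectations gives $0\le F_{N,x}(t,S+\Delta)-F_{N,x}(t,S)\le2\,\mathrm{tr}\Delta$. Any $S,S'\succeq0$ are both dominated by $S+\|S-S'\|I_p$, so $F_{N,x}$ is Lipschitz in $S$. The bound for one measurement makes it Lipschitz in $t$. ∎

### A.3 Proof of Lemma 4 (Extracting a Pure Prior)

By Lemma 3 and the Arzelà–Ascoli theorem, all $F_{N,x}$ lie in one compact metric space under locally uniform convergence. Pass to a subsequence along which $\pi_N(\mathcal B_N)$ is bounded away from zero and the law of $F_{N,X}$ given $X\in\mathcal B_N$ converges. Choose $F$ in the support of the limit.

Let $\mathcal B_N'$ consist of those $x\in\mathcal B_N$ for which $F_{N,x}$ lies in a ball around $F$. If the radius shrinks slowly enough, then $\pi_N(\mathcal B_N')\ge1/N$.

Let $\pi'$ be the conditioned prior and $F'_{N,x}$ the associated function. Then
$$F_{N,x}-F'_{N,x}=\frac1N\,\mathbb E_{P_x}\log\frac{dP_{\pi'}}{dP_\pi}\le\frac{\log N}N .$$
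The $\pi'$-average of the left side is $D(P_{\pi'}\|P_\pi)/N\ge0$. Hence the difference tends to zero in $L^1(\pi')$. ∎

### A.4 Proof of Lemma 5 (The Limiting Equation)

We have $F_N\to F$ locally uniformly, so $F$ is Lipschitz and concave in $S$. The slope of $F_N$ in $t$ is the information carried by a new measurement $(a,y)$, namely
$$H(y\mid a,\mathcal O_{t,S})-\mathbb EH(W(\cdot|Z)).\tag{7}$$
Both (7) and $\nabla_SF_N=E_N/2$ decrease when observations are added. Thus $F_N$, and hence $F$, has diminishing returns. In particular, both are concave in $t$.

Fix an interior point $(t,S)$ of differentiability, and put $E=2\nabla_SF(t,S)$. By Lemma 2, $\frac{d}{ds}\mathrm{tr}E_N(t,S+sI_p)=-N\mathbb E\|C\|^2$, and this trace lies in $[0,p]$. So there is $S_N=S+s_NI_p$, with $0\le s_N\le N^{-1/2}$, at which
$$\mathbb E\|C\|^2\le pN^{-1/2}.\tag{8}$$
We work at $(t,S_N)$. By concavity, $E_N(t,S_N)\to E$, so $E\in\mathcal E$.

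Fix $\Delta\succeq0$. By (2) and purity, in probability,
$$\frac1\delta\int_0^\delta\|(X-M_s)\Delta^{1/2}\|^2ds\to\frac2\delta\big(F(t,S+\delta\Delta)-F(t,S)\big).$$
The right side tends to $\langle\Delta,E\rangle$ as $\delta\to0$. Also, for $s\le\delta$,
$$\mathbb E\|M_s-M\|^2\le\mathrm{tr}\big(E_N(t,S_N)-E_N(t,S_N+\delta\Delta)\big).$$
By concavity and differentiability at $S$, this vanishes when $N\to\infty$ and then $\delta\to0$. Since $\Delta$ was arbitrary, $(X-M)^T(X-M)\to E$ in probability. Taking posterior expectations gives $M^TM\to I_p-E$.

Let $X'$ be a posterior sample, conditionally independent of $X$. The entries of $(X-M)^TM$ and $(X-M)^T(X'-M)$ have conditional second moments at most $\|C\|$ and $\|C\|^2$, respectively. They vanish by (8). For a new Gaussian vector $a$, it follows that
$$\big(M^Ta,\ (X-M)^Ta,\ (X'-M)^Ta\big)\Rightarrow(U,V,V'),$$
where $V'$ is an independent copy of $V$.

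Let $\hat W(y)=\mathbb E[W(y|X^Ta)\mid a,\mathcal O_{t,S_N}]$ and $\bar W(y)=W_E(y|M^Ta)$. Then
$$\mathbb E(\hat W(y)-\bar W(y))^2=\mathbb E\big[(W(y|X^Ta)-\bar W(y))(W(y|X'^Ta)-\bar W(y))\big]\to0,$$
because the limiting factors are centered and independent given $U$. By (5), the slope (7) converges to $I_W(E)$. By concavity in $t$, it also converges to $\partial_tF(t,S)$. ∎

### A.5 Proof of Lemma 6 (Uniqueness)

**Step 1: Joint concavity.** For $v,w\in\mathcal C$, diminishing returns makes the distribution $\partial_v\partial_wF$ nonpositive, hence a measure. Since $\mathcal C$ spans the ambient space, $\nabla F$ has locally bounded variation in the interior.

We use Vol'pert's chain rule [22, Theorem 3.96]: if $u$ has locally bounded variation and $g$ is $C^1$ and Lipschitz, then there is a bounded Borel field $b$ such that $\partial(g\circ u)=\sum_jb_j\,\partial u_j$ for every partial derivative $\partial$.

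Apply this to (3), with $u=\nabla_SF$ and $g$ a $C^1$ Lipschitz extension of $I_W(2\,\cdot)$. In orthonormal coordinates for $S$, symmetry of second derivatives gives
$$\partial_l\partial_tF=\sum_jb_j\,\partial_l\partial_jF,\qquad\partial_t^2F=\sum_lb_l\,\partial_t\partial_lF=\sum_{j,l}b_jb_l\,\partial_j\partial_lF .$$
The second derivative in any direction $(\beta,\Delta)$ is therefore
$$\sum_{j,l}(\Delta_j+\beta b_j)(\Delta_l+\beta b_l)\,\partial_j\partial_lF .$$
This is a nonpositive measure because $F$ is concave in $S$. Thus $F$ is jointly concave in the interior, and on $\mathcal C$ by continuity.

**Step 2: $F\ge\Lambda$.** At an interior point of differentiability, put $E=2\nabla_SF(t,S)$. The tangent plane lies above $F$, so for all $S'\succeq0$,
$$\psi(S')\le F(t,S)-tI_W(E)+\tfrac12\langle E,S'-S\rangle .$$
This says that $R(E)+\frac12\langle S,E\rangle+tI_W(E)\le F(t,S)$. Such points are dense, and $\Lambda$ is continuous.

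**Step 3: Supergradients give upper bounds.** Fix $S_0\succ0$, and let $\mathcal D$ be the compact convex set of $E$ such that $E/2$ is a supergradient of $\psi$ at $S_0$. Call $E\in\mathcal D\cap\mathcal E$ *good* if
$$F(t,S)\le\psi(S_0)+\tfrac12\langle E,S-S_0\rangle+tI_W(E)\quad\text{on }\mathcal C.\tag{9}$$
We claim that every element of $\mathcal D$ is good.

If $\psi$ is differentiable at $S_0$, take tangent planes of $F$ at interior points approaching $(0,S_0)$. Any limit of their $S$-slopes is a supergradient of $\psi$, so it equals $\nabla\psi(S_0)$, and (9) follows from (3). In general, every extreme point of $\mathcal D$ is a limit of $2\nabla\psi(S_j)$ with $S_j\to S_0$ [23, Theorem 25.6]. Hence extreme points are good, and $\mathcal D\subseteq\mathcal E$.

If $E_0\preceq E_1$ are good, then so is the segment between them, by averaging (9) and using Lemma 1(a). We now show that such ordered segments reach all of $\mathcal D$.

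For a nonempty face $\mathcal A$ of $\mathcal D$, let $g_{\mathcal A}(\Delta)=\min_{E\in\mathcal A}\langle E,\Delta\rangle$. Call $\mathcal A$ *admissible* if $g_{\mathcal A}$ has diminishing returns for $\mathbb S_+$. This property passes from a function to its directional derivative at any point. The directional derivative of $2\psi$ at $S_0$ is $g_{\mathcal D}$, so $\mathcal D$ is admissible. That of $g_{\mathcal A}$ at $\Delta$ is $g_{\mathcal A'}$, where $\mathcal A'$ is the face exposed by $\Delta$. So exposed faces of admissible faces are admissible.

Every admissible face has a least element. Indeed, choose $\Delta_0\succ0$ at which $g_{\mathcal A}$ is differentiable. Its gradient $E_0$ is an extreme point of $\mathcal A$. For $\Delta\succeq0$ and $s>0$, diminishing returns gives
$$g_{\mathcal A}(\Delta_0+s\Delta)-g_{\mathcal A}(\Delta_0)\le s\,g_{\mathcal A}(\Delta).$$
Letting $s\to0$ shows that $E_0\preceq E$ for all $E\in\mathcal A$.

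Now induct on the dimension of an admissible face $\mathcal A$. The point $E_0$ is extreme in $\mathcal D$, hence good. For any other $E\in\mathcal A$, the ray from $E_0$ through $E$ leaves $\mathcal A$ at a relative boundary point $E_1\succeq E_0$. This point lies in an exposed face of lower dimension, so it is good. Therefore $E$ is good, proving the claim.

**Step 4: $F\le\Lambda$.** Let $E\in\mathcal E$ have $R(E)<\infty$, and let $\delta>0$. The function
$$\psi(S)-\tfrac12\langle E+\delta I_p,S\rangle+\tfrac\delta2\log\det S$$
is at most $R(E)-\frac\delta2(\mathrm{tr}S-\log\det S)$, so it has a maximizer $S_0\succ0$. By optimality, $E_\delta=E+\delta I_p-\delta S_0^{-1}$ belongs to the set $\mathcal D$ at $S_0$. Applying (9),
$$F(t,S)\le R(E)+\tfrac{\delta p}2+\tfrac12\langle E_\delta,S\rangle+tI_W(E_\delta).$$
As $\delta\to0$, every limit point of $E_\delta$ lies in $\mathcal E$ and is dominated by $E$. Monotonicity and continuity of $I_W$ complete the proof. ∎

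## Appendix B: Proof of Theorem 2 (Unknown Nonlinearity)

### B.1 Lower Bound

Fix a profile, and work along a subsequence of regular priors that realizes it. Normalize $\hat x$ to be a unit vector. Given the additional observation $Y_\delta$, the estimate $(N\delta)^{-1/2}\langle Y_\delta,\hat x\rangle\hat x$ has mean squared error $\mathbb E\sin^2(X,\hat x)+1/(N\delta)$. By Lemma 2, this is at least
$$E_N(t,\delta)\ge\tfrac2\delta\big(F_N(t,2\delta)-F_N(t,\delta)\big).$$
By Theorem 1, the right side tends to $\frac2\delta(\Lambda(t,2\delta)-\Lambda(t,\delta))$. This is at least any minimizer in (1) at $(t,2\delta)$. As $\delta\to0$, limit points of these minimizers minimize $R+tI_f$.

Thus $\liminf\mathbb E\sin^2(X,\hat x)\ge d_\psi(t)$ along the subsequence. Worst-case risk dominates Bayes risk, which proves (ii).

### B.2 A Statistic for Comparing Candidates

Let $\gamma$ be the standard Gaussian measure on $\mathbb R$. For $|\omega|\le1$, define $\Theta_\omega(z,y)\in L^2(\gamma)$ as the function
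$$\nu\mapsto(e^{\mathrm i\omega z}-e^{-\omega^2/2})e^{\mathrm i\nu y}.$$
It has norm at most 2 and is 2-Lipschitz in $y$. For a unit vector $u$ with $q=\langle u,x^*\rangle$,
$$\mathbb E\,\Theta_\omega(\langle a_i,u\rangle,y_i)=e^{-\omega^2/2}\kappa(q\omega),\qquad\kappa(\omega)(\nu)=\mathbb E\big[(e^{\mathrm i\omega Z+\omega^2/2}-1)e^{\mathrm i\nu f(Z)}\big].$$
Put $T(q)=\max_{|\omega|\le1}e^{-\omega^2/2}\|\kappa(q\omega)\|$. This function is even and continuous, with $T(0)=0$.

It is also strictly increasing on $[0,1]$. For each $\nu$, $\kappa$ is entire in $\omega$. If it vanished near zero, then $Z$ and $f(Z)$ would be independent. So for $q>0$ we have $T(q)>0$, attained at some $\omega\ne0$. For $q'>q$, the frequency $\omega q/q'$ gives a strictly larger value.

### B.3 The Decoder

Choose integers $\ell_N\to\infty$ with $\ell_N\le\log m$ and $\ell_N^32^{\ell_N}\sqrt{\tau_N}\to0$. Draw $\theta$ uniformly from $[0,1]$. Let $Q_\ell(y)$ be $\lfloor2^\ell(y+\theta)\rfloor$ clipped to $[-4^\ell,4^\ell]$. On each of these alphabets, fix a sequence of smooth channels that is dense in Gaussian $L^1$ among all channels.

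For each $2\le\ell\le\ell_N$, put $t'=t(1-1/\ell)$ and $\delta=\ell^{-2}$, and proceed as follows.

1. Use the first $m'=\lfloor t'N\rfloor$ measurements for training, and hold out the rest. For large $N$, at least $m/(2\ell)$ are held out.
2. For each of the first $m$ channels $W$ and each $d\in\{1/m,2/m,\dots,1\}$, choose a randomized estimator $\hat M_{W,d}$ based on $\mathcal O_{t',\delta}$. It should minimize, to within $1/m$, the probability under $W$ that $\|x^*-\hat M_{W,d}\|^2>d$. This probability is averaged or maximized according to the signal class.
3. Evaluate these estimators on every label vector within Hamming distance $2\ell^{-3}m'$ of the training part of $Q_\ell(\tilde y)$. In place of the unavailable $Y_\delta$, use each of $\lceil Ne^{N\delta}\rceil$ independent standard Gaussian vectors, each with fresh internal randomness. Normalize the outputs, mapping zero to a fixed unit vector, to obtain a list $\mathcal L_\ell$.
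4. For $u\in\mathcal L_\ell$, average $\Theta_\omega(\langle a_i,u\rangle,\tilde y_i)$ over the held-out measurements. Let $\hat T_\ell(u)$ be the largest norm of this average over $\omega\in[-1,1]\cap\frac1m\mathbb Z$.

Output the $u$ that maximizes $\hat T_\ell(u)-C_t\ell^{-1/2}$ over all $\ell$ and $u\in\mathcal L_\ell$. The constant $C_t$, fixed below, depends only on $t$. No step uses $f$.

In the analysis, $x^*$ is either drawn from the prior or is an arbitrary sequence in $\mathcal K_N$.

### B.4 The Scores Are Accurate

At most $\tau_Nm$ observations are moved by more than $\sqrt{\tau_N}$. Any other observation can change label only if $y_i+\theta$ is within $\sqrt{\tau_N}$ of $2^{-\ell_N}\mathbb Z$. This has probability at most $2^{\ell_N+1}\sqrt{\tau_N}$. By Markov's inequality, with probability $1-o(1)$, every admissible corruption changes at most $\ell^{-3}m'$ labels at every level $\ell$.

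On this event, $\mathcal L_\ell$ is contained in the list built from the Hamming ball of radius $3\ell^{-3}m'$ around the uncorrupted labels. Given $x^*$, this larger list is independent of the held-out data. Its size is $e^{O_t(m/\ell^2)}$.

We use Hoeffding's inequality in Hilbert space [24]: the average of $j$ independent vectors of norm at most 2 deviates from its mean by more than $s$ with probability at most $2e^{-js^2/32}$. Take a union bound over the larger lists, the frequencies and the levels. Corruption changes each held-out average by at most $2\tau_N\sqrt{2\ell}=O(\ell^{-1/2})$, and discretizing $\omega$ costs $O(1/m)$. Hence, for a suitable $C_t$, with probability $1-o(1)$,
$$|\hat T_\ell(u)-T(\langle u,x^*\rangle)|\le C_t\ell^{-1/2}\quad\text{for all }\ell\text{ and }u\in\mathcal L_\ell .$$
The selection rule then gives, for every $\ell$,
$$T(\langle\hat x,x^*\rangle)\ge\max_{u\in\mathcal L_\ell}T(\langle u,x^*\rangle)-2C_t\ell^{-1/2}.\tag{10}$$

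### B.5 Some Candidate Is Accurate

Fix $\eta>0$, choose $t_0<t$ with $d^*(t_0)\le d^*(t-)+\eta$, and put $d_1=d^*(t_0)+\eta$. We show that $\sin^2(x^*,\hat x)\le d_1+3\eta$ with probability $1-o(1)$, which proves (i). We may assume $d_1+3\eta<1$.

**Choosing the channel.** Condition on $\theta$ and fix a large $\ell$. Choose $W$ in the dense sequence whose output can be coupled with $Q_\ell(f(Z))$ with mismatch probability at most $\ell^{-3}/2$. The quantizers are nested and generate the Borel sets, so Lemma 1 gives $\|t'I_W-tI_f\|_\infty\to0$ as $\ell\to\infty$.

For any profile, let $d_0=d_\psi(t_0)$. If $d\ge d_0+\eta$, then optimality at $t_0$ gives
$$(R+tI_f)(d)-(R+tI_f)(d_0)\ge(t-t_0)\min_{0\le e\le1-\eta}\big(I_f(e+\eta)-I_f(e)\big)>0 .$$
This gap does not depend on the profile. So for large $\ell$ and every profile of the class, all minimizers of $R+t'I_W$ are at most $d_1$. Substituting one into (1), formed with the link $W$, yields
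$$\tfrac2\delta\big(\Lambda(t',\delta)-\Lambda(t',0)\big)\le d_1.\tag{11}$$

**The ideal estimator succeeds.** We claim that for $d\ge d_1+\eta$, the optimal failure probability in item 2 tends to zero.

For a given prior, consider $\bar M=\delta^{-1}\int_0^\delta M_s\,ds$, with the Brownian observation started from $\mathcal O_{t',0}$. This is a randomized function of $\mathcal O_{t',\delta}$, since the path can be filled in by a Brownian bridge. By Jensen's inequality and (2),
$$\|x-\bar M\|^2\le\tfrac2\delta\big(F_{N,x}(t',\delta)-F_{N,x}(t',0)\big)+o_P(1).$$
Let $\mathcal B_N$ be the set of $x$ for which the main term exceeds $d_1+\eta/2$.

In the Bayesian case, the proof of Theorem 1 showed that the priors are pure with limit $\Lambda$. Thus (11) gives $\pi_N(\mathcal B_N)\to0$, proving the claim.

In the minimax case, $\pi_N(\mathcal B_N)\to0$ for every sequence of priors on $\mathcal K_N$. Otherwise, Lemmas 4–6 would produce a profile of the class that violates (11). Since $x\mapsto P_x$ is continuous in total variation, $\mathcal K_N$ has a finite subset that approximates every signal to within $1/N$, both in norm and in the law of the observations. On a finite parameter set, the minimax risk over randomized estimators equals the largest Bayes risk. Apply this to the event that the squared error exceeds $d_1+3\eta/4$. The claim follows.

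**The list contains its output.** Take a grid value $d\in[d_1+\eta,d_1+2\eta]$. Couple the training observations with labels $y'$ generated by $W$. With probability $1-o(1)$, these differ from $Q_\ell(y)$ in at most $\ell^{-3}m'$ places. On the event of Section B.4, $y'$ is then among the enumerated label vectors.

By the claim and Markov's inequality, with probability $1-o(1)$ over $x^*$ and the training data, $\hat M_{W,d}$ has conditional success probability at least $1/2$ when given $y'$ and a genuine $Y_\delta$. The likelihood ratio of $Y_\delta$ to pure noise has second moment $e^{N\delta}$ under the latter. By the Cauchy–Schwarz inequality, a pure noise vector succeeds with probability at least $\frac14e^{-N\delta}$. One of the $\lceil Ne^{N\delta}\rceil$ draws therefore succeeds with probability at least $1-e^{-N/4}$.

Hence $\mathcal L_\ell$ contains a vector $u$ with $\sin^2(x^*,u)\le d_1+2\eta$. Since $T$ is even and strictly increasing on $[0,1]$, (10) gives $\sin^2(x^*,\hat x)\le d_1+3\eta$ provided $\ell$ was chosen large enough. The failure probabilities in this subsection vanish for each $\theta$, so dominated convergence removes the conditioning. ∎

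## References

[1] Z. Liu and J. Scarlett. The generalized Lasso with nonlinear observations and generative priors. *NeurIPS*, 2020.

[2] Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inf. Theory*, 2016.

[3] A. Bora, A. Jalal, E. Price and A. Dimakis. Compressed sensing using generative models. *ICML*, 2017.

[4] Z. Liu and J. Scarlett. Information-theoretic lower bounds for compressive sensing with generative models. arXiv:1908.10744.

[5] A. Kamath, S. Karmalkar and E. Price. Lower bounds for compressed sensing with generative models. arXiv:1912.02938.

[6] Z. Liu, S. Gomes, A. Tiwari and J. Scarlett. Sample complexity bounds for 1-bit compressive sensing and binary stable embeddings with generative priors. *ICML*, 2020.

[7] J. Chen, J. Scarlett, M. Ng and Z. Liu. A unified framework for uniform signal recovery in nonlinear generative compressed sensing. arXiv:2310.03758.

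[8] P. Abdalla, R. Balan and J. Chen. Uniform recovery of structured signals from nonlinear observations: Improved error rates. arXiv:2604.20075.

[9] J. Chen and A. Maleki. Instance optimal sparse recovery from nonlinear observations: A unified framework. arXiv:2609.02120.

[10] A. Jalal, S. Karmalkar, A. Dimakis and E. Price. Instance-optimal compressed sensing via posterior sampling. *ICML*, 2021.

[11] C. Thrampoulidis, E. Abbasi and B. Hassibi. The LASSO with non-linear measurements is equivalent to one with linear measurements. *NeurIPS*, 2015.

[12] G. Reeves and H. Pfister. The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact. arXiv:1607.02524.

[13] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

[14] C. Luneau, J. Barbier and N. Macris. Information theoretic limits of learning a sparse rule. arXiv:2006.11313.

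[15] B. Aubin, B. Loureiro, A. Baker, F. Krzakala and L. Zdeborová. Exact asymptotics for phase retrieval and compressed sensing with random generative priors. arXiv:1912.02008.

[16] H.-B. Chen and J. Xia. Free energy of multi-layer generalized linear models. *Comm. Math. Phys.*, 2023.

[17] B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris and L. Zdeborová. The committee machine: Computational to statistical gaps in learning a two-layers neural network. *NeurIPS*, 2018.

[18] J.-C. Mourrat. Hamilton–Jacobi equations for mean-field disordered systems. *Ann. H. Lebesgue*, 2021.

[19] H.-B. Chen, J.-C. Mourrat and J. Xia. Statistical inference of finite-rank tensors. *Ann. H. Lebesgue*, 2022.

[20] K. Venkat and T. Weissman. Pointwise relations between information and estimation in Gaussian noise. *IEEE Trans. Inf. Theory*, 2012.

[21] G. Reeves, H. Pfister and A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. *ISIT*, 2018.

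[22] L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.

[23] R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.

[24] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[25] M. Langberg. Private codes or succinct random codes that are (almost) perfect. *FOCS*, 2004.

[26] G. Székely, M. Rizzo and N. Bakirov. Measuring and testing dependence by correlation of distances. *Ann. Statist.*, 2007.

[27] W. Zhang. A general framework for transmission with transceiver distortion and some applications. *IEEE Trans. Commun.*, 2012.
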